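# IDEAL GMRES BOUNDS FROM ONE RANDOM RIGHT HAND SIDE AND THE COST OF TUNED PRECONDITIONERS FOR GENERALISED EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what one run of GMRES implies for all other right hand sides and all low rank changes of the preconditioner. Suppose that $k$ steps, applied to an arbitrary matrix $B$ and a standard complex Gaussian vector, give a residual norm of at most $\theta\sqrt{\delta/(k+1)}$, where $\theta\le 1/2$. We prove that, outside an event of probability $\delta$, ideal GMRES then reaches any fixed tolerance within $O(k+k^2\log(2\kappa)/\log(1/\theta))$ steps for every matrix of condition number $\kappa$ that differs from $B$ by a matrix of bounded rank. Nothing is assumed about eigenvalues, eigenvectors or pseudospectra. For small $\theta$ this order is attained by GMRES itself, with the same matrix and another right hand side. The upper bound also holds if $k$ steps reduce every residual by the factor $\theta$, so the ideal iteration count is at most quadratic in the worst-case count, up to the factor $\log(2\kappa)$. As an application we bound the inner iteration count of Rayleigh quotient iteration with a tuned preconditioner in terms of the untuned count. An example shows that tuning, and likewise the projections of the Jacobi-Davidson method, can square this count.

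**Key words.** GMRES, ideal GMRES, Rayleigh quotient iteration, Jacobi-Davidson method, preconditioning.

**AMS subject classifications.** 65F10, 65F15, 15A60.

## 1. Introduction

This paper concerns the cost of preconditioned GMRES for nonsymmetric systems such as

$$(A-\rho M)y=Mx,\qquad \rho=\rho(x)=\frac{(Mx)^HAx}{\|Mx\|^2},\tag{1.1}$$

which arise in Rayleigh quotient iteration (RQI) for $Ax=\lambda Mx$. Freitag, Spence and Vainikko [7] replace a preconditioner $P$ by a rank one modification $\mathbb P$ with $\mathbb Px=Ax$ or $\mathbb Px=Mx$. They show that such tuning keeps the inner iteration count bounded for a fixed inner tolerance, and they relate it to the simplified Jacobi-Davidson (JD) method [16]; see also [6].

The size of their bound depends on a pseudospectrum of the *tuned* matrix. That $\mathbb P$ is as good as $P$ is supported by a comparison of eigenvalues [7, Theorem 3.1], but eigenvalues do not determine GMRES convergence [9]. What a user knows is that GMRES with $P$ has worked on a test problem. We ask what this implies when both the right hand side and the preconditioner change.

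Let $\Pi_k$ be the set of complex polynomials $p$ of degree at most $k$ with $p(0)=1$, and put

$$\varphi_k(B,b)=\min_{p\in\Pi_k}\|p(B)b\|,\qquad \varphi_k(B)=\max_{\|b\|=1}\varphi_k(B,b),\qquad \psi_k(B)=\min_{p\in\Pi_k}\|p(B)\|.$$

These are the residual norms of GMRES, worst-case GMRES and ideal GMRES [10]. Clearly $\varphi_k(B)\le\psi_k(B)$. Equality holds for normal matrices [8, 12] but fails in general [4], and Toh [18] showed that the ratio can be arbitrarily small. Bounds that depend on the right hand side are given in [17] for diagonalisable matrices.

Perturbations of low rank have been studied through the growth of the resolvent [11, 15], and for the identity matrix in [3, 14]. The closest result to ours is due to Blechta [1]. He shows that the convergence factor survives a compact perturbation if GMRES reduces the residual at *every* step, and he asks what happens if a reduction takes several steps.

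We prove three things. The first, Theorem 3.1, is a general inequality. If some $p\in\Pi_k$ makes all but $d$ singular values of $p(C)$ at most $1/2$, then ideal GMRES for $C$ converges after a delay of $O(kd\log(2\kappa(C)))$ steps. The sizes of the $d$ exceptional singular values do not enter. This matters because they can be exponentially large in $k$, and a bound involving them would lose another factor $k$.

Second, we show that such a polynomial, with $d\le k+1$, is supplied by one accurate solve with a random right hand side, or by worst-case GMRES. This gives the quadratic bound of the abstract, which is our main result (Theorem 3.3). Theorem 4.2 shows that the bound for a random right hand side has the correct order in $k$, $\kappa$ and $\theta$ when $\theta$ is small.

Third, Theorems 5.1 and 5.3 show that the worst-case effect of tuning is to turn $k$ inner iterations per halving of the residual into a delay of order $k^2\log\kappa$. Here $\kappa$ is the condition number of the tuned matrix after its small eigenvalue has been removed.

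Section 2 contains two lemmas on singular values, Section 3 the upper bounds and Section 4 the matching example. Section 5 treats RQI and JD, and Section 6 states what remains open.

We assume exact arithmetic, and GMRES is unrestarted with starting value zero. We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm and $\kappa(C)=\|C\|\|C^{-1}\|$. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of a matrix are continued by zeros.

## 2. Preliminaries

Both lemmas in this section say that a polynomial which is small on one suitable vector is small on a subspace of low codimension. They are quantitative relatives of the fact that locally linearly dependent operators have a linear combination of small rank [2].

A standard complex Gaussian vector $g\in\mathbb C^n$ has density $\pi^{-n}e^{-\|g\|^2}$. The first proof uses the classical device of integrating the Laplacian of the logarithm of a Gram determinant.

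**LEMMA 2.1 (Random right hand side).** *Let $B\in\mathbb C^{n\times n}$, $k\ge1$, $0<\delta<1$, and let $g$ be a standard complex Gaussian vector. With probability at least $1-\delta$, all polynomials $p$ of degree at most $k$ satisfy*

$$\sigma_{k+2}(p(B))\le\sqrt{(k+1)/\delta}\;\|p(B)g\|.$$

*Proof.* Let $K=K(g)=[g,Bg,\dots,B^kg]$ and $K_j=K(e_j)$, so that $K=\sum_jg_jK_j$. Let $\mathcal Q$ be the orthogonal projector onto $\operatorname{range}(K)^\perp$. For $\epsilon>0$ put $G=K^HK+\epsilon I$ and $u=\log\det G$. The Wirtinger derivatives with respect to $g_j$ are

$$\partial_ju=\operatorname{tr}(G^{-1}K^HK_j),\qquad \bar\partial_j\partial_ju=\operatorname{tr}\big(G^{-1}K_j^H(I-KG^{-1}K^H)K_j\big).$$

Both grow at most polynomially in $g$, so integration by parts gives

$$\mathbb E\sum_j\bar\partial_j\partial_ju=\mathbb E\sum_jg_j\partial_ju=\mathbb E\operatorname{tr}(G^{-1}K^HK)\le k+1.$$

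Since $I-KG^{-1}K^H\succeq\mathcal Q$, the variable $X_\epsilon=\sum_j\|\mathcal QK_jG^{-1/2}\|_F^2$ has mean at most $k+1$. It increases to a limit $X$ as $\epsilon\downarrow0$, and $\mathbb EX\le k+1$ by monotone convergence. Hence $X\le(k+1)/\delta$ with probability at least $1-\delta$.

If $c$ is the coefficient vector of $p$, then $p(B)e_j=K_jc$ and

$$\|\mathcal Qp(B)\|_F^2=\sum_j\|\mathcal QK_jc\|^2\le X_\epsilon\,c^HGc\le X\big(\|p(B)g\|^2+\epsilon\|c\|^2\big).$$

Let $\epsilon\to0$ and note that $(I-\mathcal Q)p(B)$ has rank at most $k+1$. $\square$

Faber, Liesen and Tichý [5] used first order optimality to show that a worst-case right hand side is a singular vector of its GMRES residual matrix. Second order optimality bounds the index of the singular value.

**LEMMA 2.2 (Worst-case right hand side).** *If $\varphi_k(B)<1$, then some $p\in\Pi_k$ satisfies $\sigma_{k+1}(p(B))\le\varphi_k(B)$.*

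*Proof.* Write $\varphi=\varphi_k(B)$. Since $\varphi<1$, the matrix $B$ is nonsingular. If $\varphi=0$, take a vector whose minimal polynomial is that of $B$. Its GMRES polynomial satisfies $p(B)=0$.

Let $\varphi>0$. The function $\varphi_k(B,\cdot)$ is upper semicontinuous, so it attains its maximum on the unit sphere at some $b$. Let $p$ be the GMRES polynomial of $b$, and put

$$J(y)=[By,\dots,B^ky],\qquad \gamma(y)=J(y)^Hp(B)y.$$

Then $\gamma(b)=0$. Also $J(b)$ has full column rank, since otherwise $\varphi_k(B,b)=0$. For $y$ near $b$ the least squares formula gives

$$\varphi_k(B,y)^2=\|p(B)y\|^2-\gamma(y)^H\big(J(y)^HJ(y)\big)^{-1}\gamma(y).\tag{2.1}$$

Suppose that $\sigma_{k+1}(p(B))>\varphi$. Then $\|p(B)z\|>\varphi\|z\|$ for all nonzero $z$ in a subspace of real dimension $2k+2$. The derivative of $\gamma$ at $b$ is a real linear map into a space of real dimension $2k$, so it annihilates a unit vector $z$ of this subspace. Thus $\gamma(b\pm tz)=O(t^2)$ for real $t$, and (2.1) yields

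$$\varphi_k(B,b+tz)^2+\varphi_k(B,b-tz)^2=2\varphi^2+2t^2\|p(B)z\|^2+O(t^4).$$

The left hand side is at most $\varphi^2(2+2t^2)$, which is a contradiction for small $t\neq0$. $\square$

## 3. Bounds for ideal GMRES

This section contains the main result. We first remove the exceptional singular values left by Section 2.

### 3.1. Removing large singular values

Scalar determinants are used to cancel the poles of a resolvent in [11, 15]. Our determinant has two variables and comes from the fact that $C$ commutes with $p(C)$. In this it resembles Livšic's Cayley-Hamilton theorem for commuting operators [13].

**THEOREM 3.1.** *Let $C\in\mathbb C^{n\times n}$ be nonsingular, $p\in\Pi_k$, $d\ge1$ and $0<\theta<t<1$. If $\sigma_{d+1}(p(C))\le\theta$, then for every $j\ge0$*

$$\psi_{jk+d}(C)\le\frac{3}{1-t}\left(\frac{4\kappa(C)}{1-t}\right)^{d}\left(\frac\theta t\right)^{j}.\tag{3.1}$$

*Proof.* We may assume $d<n$, because $\psi_n(C)=0$. After scaling $C$ and the argument of $p$ we may also assume $\|C\|=1$ and $\|C^{-1}\|=\kappa$.

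Put $T=p(C)$. Let the orthonormal columns of $U\in\mathbb C^{n\times d}$ be its leading left singular vectors. Then $S=(I-UU^H)T$ has norm at most $\theta$. For $|\zeta|<1/\theta$ define the analytic functions

$$F=(I-\zeta S)^{-1},\qquad \widehat C=F^{-1}C^{-1}F,\qquad H=U^H\widehat CU,\qquad Z=U^H(\widehat CC-I).$$

Expand

$$D(z,\zeta)=\det\big(I_d-zH(\zeta)\big)=\sum_{i\ge0}D_i(z)\zeta^i,$$

and set

$$q(z)=\sum_{i=0}^jD_i(z)\,p(z)^{j-i}.$$

Each $D_i$ is a polynomial of degree at most $d$, and $D(0,\zeta)=1$ for all $\zeta$. Hence $q\in\Pi_{jk+d}$. For small $\zeta$ let $G=(I-\zeta T)^{-1}$. Then $q(C)$ is the coefficient of $\zeta^j$ in $G\,D(C,\zeta)$. We show that this product extends analytically to $|\zeta|<1/\theta$.

With $Y=\zeta U^HTG$ we have $(I-\zeta S)G=I+UY$, that is,

$$G=F+FUY.\tag{3.2}$$

Insert (3.2) into $CG=GC$ and multiply from the left by $U^HF^{-1}C^{-1}$. This gives

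$$Y-HYC=Z.\tag{3.3}$$

Write $\operatorname{adj}(I_d-zH)=\sum_{i=0}^{d-1}E_iz^i$, and put $E_{-1}=E_d=0$. By the adjugate identity, $E_i-E_{i-1}H$ equals $I_d$ times the coefficient of $z^i$ in $D(z,\zeta)$. Therefore (3.3) implies

$$\sum_{i=0}^{d-1}E_iZC^i=\sum_{i=0}^{d}(E_i-E_{i-1}H)YC^i=Y\,D(C,\zeta).$$

Together with (3.2) we obtain

$$G\,D(C,\zeta)=F\Big(D(C,\zeta)+U\sum_{i=0}^{d-1}E_iZC^i\Big).\tag{3.4}$$

The right hand side is analytic for $|\zeta|<1/\theta$, and it no longer contains the large block $U^HT$.

On the circle $|\zeta|=t/\theta$ put $\gamma=\kappa(1+t)/(1-t)$. There we have

$$\|F\|\le(1-t)^{-1},\qquad \|H\|\le\gamma,\qquad \|Z\|\le1+\gamma.$$

Factoring $D$ over the eigenvalues of $H$ gives $\|D(C,\zeta)\|\le(1+\gamma)^d$. The norm of an adjugate is the product of the $d-1$ largest singular values, so Cauchy's estimate on $|z|=2$ gives $\|E_i\|\le2^{-i}(1+2\gamma)^{d-1}$.

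Hence the right hand side of (3.4) has norm at most $3(1+2\gamma)^d/(1-t)$. Since $1+2\gamma\le4\kappa/(1-t)$, Cauchy's estimate in $\zeta$ proves (3.1). $\square$

To express this as an iteration count, let

$$\mathfrak m(k,d,\theta,\kappa,\varepsilon)=d+k+2k\,\frac{d\log(14\kappa)+\log(11/\varepsilon)}{\log(1/\theta)}.$$

**COROLLARY 3.2 (Number of iterations).** *Let $C$ be nonsingular, $p\in\Pi_k$, $d\ge1$ and $\sigma_{d+1}(p(C))\le\theta$, where $0<\theta\le1/2$. For $0<\varepsilon\le1$ there is an $m\le\mathfrak m(k,d,\theta,\kappa(C),\varepsilon)$ with $\psi_m(C)\le\varepsilon$.*

*Proof.* With $t=\sqrt\theta$ the right hand side of (3.1) is at most $11(14\kappa(C))^d\theta^{j/2}$. Take the least $j$ for which this is at most $\varepsilon$. $\square$

### 3.2. The main result

Suppose that $\operatorname{rank}(C-B)\le s$ and $p\in\Pi_k$. The identity $C^j-B^j=\sum_{i<j}B^i(C-B)C^{j-1-i}$ shows that the range of $p(C)-p(B)$ lies in $\sum_{i<k}B^i\operatorname{range}(C-B)$. This space has dimension at most $sk$, so

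$$\sigma_{i+sk}(p(C))\le\sigma_i(p(B)),\qquad i\ge1.\tag{3.5}$$

**THEOREM 3.3.** *Let $B\in\mathbb C^{n\times n}$, $k\ge1$ and $0<\theta\le1/2$. Consider the following statement.*

*$(\ast)$ For every $s\ge0$, every nonsingular $C$ with $\operatorname{rank}(C-B)\le s$ and every $0<\varepsilon\le1$, we have $\psi_m(C)\le\varepsilon$ for some*

$$m\le\mathfrak m\big(k,\,(s+1)k+1,\,\theta,\,\kappa(C),\,\varepsilon\big).$$

*(a) Let $g$ be a standard complex Gaussian vector and $0<\delta<1$. Outside an event of probability at most $\delta$, the inequality $\varphi_k(B,g)\le\theta\sqrt{\delta/(k+1)}$ implies $(\ast)$.*

*(b) The inequality $\varphi_k(B)\le\theta$ implies $(\ast)$.*

*Proof.* Lemma 2.1 in case (a), and Lemma 2.2 in case (b), provide $p\in\Pi_k$ with $\sigma_{k+2}(p(B))\le\theta$. By (3.5), Corollary 3.2 applies with $d=(s+1)k+1$. $\square$

In particular, if $k$ steps of GMRES halve every residual, then a single polynomial of degree $O(k^2\log(2\kappa(B)))$ halves them all.

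The hypothesis of (a) can be read off from one computation. Since $\|g\|$ is close to $\sqrt n$, it asks for a relative residual of order $\theta\sqrt{\delta/(nk)}$. This is the only place where the dimension enters.

**REMARK 3.4 (Convergence factor).** Let $\varphi_k(B)\le\theta$ with any $0<\theta<1$, let $C$ be as in $(\ast)$, and put $d=(s+1)k$. For $j$ so large that $t=j/(j+d+1)$ exceeds $\theta$, Lemma 2.2, (3.5) and (3.1) give

$$\psi_{jk+d}(C)\le3\,(4\kappa(C))^d\Big(e+\frac{ej}{d+1}\Big)^{d+1}\theta^j.$$

Thus the factor $\theta$ per $k$ steps is preserved, up to a polynomial in $j$ that is independent of $n$. This is a multi-step form of the stability asked for in [1, Section 5], in the case of low rank perturbations of matrices.

## 4. An example attaining the bound

Our examples use the following set. Given $k,N\ge1$ and $0<\eta\le1/2$, let

$$\mathcal D=\{\lambda:(1-\lambda^k)^N=\eta^N\}.$$

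It consists of $L=kN$ distinct points, all with $1/2\le|\lambda|^k\le3/2$. Let $\Lambda$ be the diagonal matrix with these entries, let $\mathbf 1$ be the vector of all ones, and put $\|f\|_{\mathcal D}^2=L^{-1}\sum_{\lambda\in\mathcal D}|f(\lambda)|^2$.

**LEMMA 4.1.** *Write a polynomial $f$ of degree less than $L$ as $f(z)=\sum_{i<k}z^if_i(1-z^k)$ with $\deg f_i<N$. For $R\ge1$ and $|w|\le R$ we have $|f_i(w)|\le2(R/\eta)^N\|f\|_{\mathcal D}$.*

*Proof.* Let $f_i(w)=\sum_jf_{ij}w^j$. Average $|f|^2$ first over the $k$ roots of $\lambda^k=1-w$, and then over the $N$ roots of $w^N=\eta^N$. Orthogonality of the roots of unity and $|\lambda|^{2i}\ge1/4$ give

$$\sum_{i,j}|f_{ij}|^2\eta^{2j}\le4\|f\|_{\mathcal D}^2.$$

Now use the Cauchy-Schwarz inequality and $R/\eta\ge2$. $\square$

**THEOREM 4.2.** *Let $k\ge4$ be even, $a\ge16$ and $a^{-k/8}\le\eta\le1/2$. There is a matrix $B$ of order at most $k^2\log_2a$, with $\kappa(B)\le4a^4$, such that*

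*(a) a standard complex Gaussian vector $g$ satisfies $\varphi_{2k}(B,g)\le2\eta\|g\|$ with probability at least $1-a^{-k}$;*

*(b) there is a vector $b$ with $\varphi_m(B,b)>0.9\,\|b\|$ for all $m\le\dfrac{k^2\log a}{12\log(1/\eta)}$.*

*Proof.* Put $l=k/2$ and $N=\lfloor k\log a/(4\log(1/\eta))\rfloor\ge2$. On $\mathbb C^k$, with basis $e_0,\dots,e_{k-1}$ and indices modulo $k$, define

$$Ve_j=ae_{j+1}\quad(0\le j<l),\qquad Ve_j=a^{-3}e_{j+1}\quad(l\le j<k).$$

Then $V^k=a^{-k}I$ and $V^le_0=a^le_l$. The eigenvalues $\mu_1,\dots,\mu_k$ of $W=V^{-1}$ are the distinct roots of $\mu^k=a^k$. Let

$$B=\begin{bmatrix}W&-L^{-1/2}We_0\mathbf 1^T\\0&\Lambda\end{bmatrix},\qquad B^{-1}=\begin{bmatrix}V&L^{-1/2}e_0\mathbf 1^T\Lambda^{-1}\\0&\Lambda^{-1}\end{bmatrix}.$$

The order of $B$ is $k(N+1)\le k^2\log_2a$, and $\|B\|\le2a^3$, $\|B^{-1}\|\le2a$. Let $Y$ have the columns

$$y_\lambda=L^{-1/2}(I-\lambda V)^{-1}e_0=\frac{\sum_{j<k}\lambda^jV^je_0}{\sqrt L\,(1-\lambda^ka^{-k})},\qquad\lambda\in\mathcal D.\tag{4.1}$$

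The columns of $\begin{bmatrix}Y\\ I\end{bmatrix}$ are eigenvectors of $B$. Hence for every polynomial $q$

$$q(B)=\begin{bmatrix}q(W)&Yq(\Lambda)-q(W)Y\\0&q(\Lambda)\end{bmatrix}.\tag{4.2}$$

*Part (a).* Split $g$ into blocks $g_1,g_2$. Let $w_i$ be a unit left eigenvector of $W$ for $\mu_i$, and put $\gamma_i=w_i^H(g_1-Yg_2)$. The first formula in (4.1) gives $\|w_i^HY\|\le2$.

Given $g_2$, each $\gamma_i$ is a complex Gaussian variable of variance one, so its density is at most $1/\pi$. Therefore

$$|\gamma_i|\ge4a^{-k}\|g_2\|>0\quad\text{for all } i,\tag{4.3}$$

except with probability at most $16kLa^{-2k}\le4k^3a^{-2k}\log_2a\le a^{-k}$.

Assume (4.3). For $\xi\in\mathbb C^k$ with $\|\xi\|_\infty\le1$ define $p_\xi\in\Pi_{2k}$ by

$$p_\xi(z)=(1-z^k)\Big(1-\frac{z^k}{a^k}+\frac1k\sum_{i=1}^k\xi_i\sum_{j=1}^k\frac{z^j}{\mu_i^j}\Big).$$

Then $p_\xi(\mu_i)=(1-a^k)\xi_i$, and $|p_\xi|\le2\eta$ on $\mathcal D$. By (4.2), the first block of $p_\xi(B)g$ vanishes exactly when

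$$\xi_i=\frac{w_i^HYp_\xi(\Lambda)g_2}{(a^k-1)\gamma_i},\qquad i=1,\dots,k.$$

By (4.3) the right hand sides have modulus at most one, so Brouwer's theorem gives a solution. For it, $\|p_\xi(B)g\|=\|p_\xi(\Lambda)g_2\|\le2\eta\|g\|$.

*Part (b).* Let $\tilde c\in\mathbb C^L$ solve the Vandermonde system

$$L^{-1/2}\sum_{\lambda\in\mathcal D}\tilde c_\lambda\lambda^j=\begin{cases}a^{-l},&j=l,\\0,&0\le j<L,\ j\ne l.\end{cases}\tag{4.4}$$

In the notation of Lemma 4.1, $L^{-1/2}\sum_\lambda\tilde c_\lambda f(\lambda)=a^{-l}f_l(1)$ whenever $\deg f<L$. Such an $f$ can take arbitrary values on $\mathcal D$, so the lemma gives

$$\|\tilde c\|\le2a^{-l}\eta^{-N}\le2a^{-l/2}\le1/8.$$

Put $c_\lambda=(1-\lambda^ka^{-k})\tilde c_\lambda$. Then $\|c\|\le1/4$, and $Yc=e_l$ by (4.1) and (4.4). Take $b=\begin{bmatrix}e_l\\c\end{bmatrix}$.

If $q\in\Pi_m$ and $m\le k(N-1)$, then $z^lq(z)$ has degree less than $L$. The component of $q(B)b$ along $e_l$ is therefore

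$$e_l^TYq(\Lambda)c=a^lL^{-1/2}\sum_\lambda\tilde c_\lambda\lambda^lq(\lambda)=q(0)=1.$$

Hence $\|q(B)b\|\ge1>0.9\|b\|$. The stated range of $m$ follows from $\lfloor x\rfloor-1\ge x/3$ for $x\ge2$. $\square$

**REMARK 4.3 (Sharpness).** Suppose in addition that $\eta\le(k^2\log_2a)^{-4}$. With probability at least $0.9-a^{-k}$ we have both (a) and $\|g\|^2\le10n$, where $n$ is the order of $B$. The hypothesis of Theorem 3.3(a) then holds after $2k$ steps with $\delta=1/10$ and $\theta=\sqrt\eta$. For $C=B$ and $\varepsilon=1/2$ that theorem gives $O(k^2\log a/\log(1/\eta))$ steps, which matches (b) up to an absolute constant.

## 5. The cost of tuning in inexact RQI and simplified JD

We return to (1.1) and consider one outer step. Put

$$B=(A-\rho M)P^{-1},\qquad \mathbb B=(A-\rho M)\mathbb P^{-1},$$

where $P$ and $\mathbb P$ are nonsingular and $\operatorname{rank}(\mathbb P-P)\le1$.

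### 5.1. An upper bound

Assume that $\mathbb B$ is nonsingular and has a simple eigenvalue $\mu_1$, which in RQI is the one near zero. Let $C$ be the restriction of $\mathbb B$ to the complementary invariant subspace $\operatorname{range}(\mathbb B-\mu_1I)$, and put

$$\Gamma=\|(I-\mu_1^{-1}\mathbb B)Mx\|/\|Mx\|.$$

The purpose of tuning in [7] is to keep $\Gamma$ bounded as $x$ converges. The next theorem bounds the remaining cost by the performance of the untuned preconditioner.

**THEOREM 5.1.** *Suppose that $k$ steps of GMRES for $B$ halve every residual in an invariant subspace of $B$ of codimension at most one. Then, for $0<\tau\le\Gamma$, GMRES for $\mathbb B\tilde y=Mx$ reaches the relative residual $\tau$ within*

$$3k+2+2k\Big((2k+1)\log_2\big(14\kappa(C)\big)+\log_2(11\Gamma/\tau)\Big)\tag{5.1}$$

*steps. Outside an event of probability at most $\delta$, the same conclusion follows from $\varphi_k(B,g)\le\frac12\sqrt{\delta/(k+1)}$, where $g$ is a standard complex Gaussian vector.*

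*Proof.* Lemma 2.2 applied on the subspace, or Lemma 2.1, gives $p\in\Pi_k$ with $\sigma_{k+2}(p(B))\le1/2$. Since $\operatorname{rank}(\mathbb B-B)\le1$, (3.5) gives

$$\sigma_{2k+2}(p(C))\le\sigma_{2k+2}(p(\mathbb B))\le1/2.$$

By Corollary 3.2 there is $q\in\Pi_m$ with $\|q(C)\|\le\tau/\Gamma$ and $m\le\mathfrak m(k,2k+1,\frac12,\kappa(C),\tau/\Gamma)$. As in [7, Theorem 2.2], use the residual polynomial $q(z)(1-z/\mu_1)$. $\square$

The subspace in the hypothesis allows the small eigenvalue of $B$ to be left out. The condition number of the nearly singular matrix $\mathbb B$ does not appear in (5.1).

### 5.2. Tuning can square the iteration count

Let $k=2l\ge4$ and $a\ge16$. Take $\mathcal D$ and $\Lambda$ as in Section 4, with $\eta=1/2$ and $N=\lfloor(k/8)\log_2a\rfloor$. Then

$$m_*:=\tfrac1{12}k^2\log_2a<L.$$

Let $\Omega$ be the cyclic shift of order $l$ and put

$$C_0=\Lambda\oplus a^{-1}\Omega\oplus a\Omega.$$

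Let $f$ and $f'$ be the first coordinate vectors of the second and third summands. Define

$$h=f-f',\qquad R=I-hh^T,\qquad B_0=RC_0,\qquad v=\big((L^{-1/2}\mathbf 1\oplus0\oplus0)+f\big)/\sqrt2.$$

The reflection $R$ exchanges $f$ and $f'$. The matrices $B_0^{\pm1}$ and $C_0^{\pm1}$ all have norm $a$.

**LEMMA 5.2.** *We have $\|I-B_0^k\|=1/2$. Every polynomial $q$ of degree at most $m_*$ satisfies $|q(0)|\le\frac32\|q(C_0)v\|$.*

*Proof.* The exchange joins two weighted cycles of length $l$ into one cycle of length $k$ whose weights have product one. Hence $B_0^k=\Lambda^k\oplus I$, which proves the first claim.

Decompose $q$ as in Lemma 4.1. Then $q(0)=q_0(1)$, while the mean of $q$ over the eigenvalues of $a^{-1}\Omega$ is

$$q_0(1-a^{-k})+a^{-l}q_l(1-a^{-k}).$$

By Lemma 4.1 on $|w|\le2$ and Cauchy's estimate for $q_0'$, these two numbers differ by at most

$$2(a^{-k}+a^{-l})4^N\|q\|_{\mathcal D}\le4a^{-l/2}\|q\|_{\mathcal D}\le\|q\|_{\mathcal D}/4.$$

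The mean has modulus at most $\|q(C_0)f\|$. Therefore

$$|q(0)|\le\|q(C_0)f\|+\|q\|_{\mathcal D}/4\le\sqrt{17/8}\,\|q(C_0)v\|.\qquad\square$$

We now build an eigenproblem in which tuning performs the change from $B_0$ to $C_0$. For a unit vector $x$ the tuned preconditioners of [7] are

$$\mathbb P=P+(w-Px)x^H,\qquad w=Ax\ \text{ or }\ w=Mx.\tag{5.2}$$

Simplified JD with the standard preconditioner [7, Section 5] applies a Krylov solver to

$$\mathcal Q_1(A-\rho M)\mathcal Q_2P^{-1}\tilde s=-r,\qquad r=Ax-\rho Mx,\tag{5.3}$$

where

$$\mathcal Q_1=I-\frac{Mx(Mx)^H}{\|Mx\|^2},\qquad \mathcal Q_2=I-\frac{P^{-1}Mx\,x^H}{x^HP^{-1}Mx}.$$

**THEOREM 5.3.** *Let $k\ge4$ be even, $a\ge16$ and $0<\nu\le1/(100a)$. There are nonsingular $A,M,P$ and a unit vector $x$ with the following properties. The pencil $(A,M)$ has the simple eigenvalue $1$, and all its other eigenvalues equal $2$. The vector $x$ lies within $a\nu$ of an eigenvector for $1$, and $\nu/3\le|\rho(x)-1|\le\nu$.*

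*(a) Let $0<|\sigma-1|\le1/2$ and $0<\tau\le1$. For every right hand side, GMRES for $(A-\sigma M)P^{-1}$ reaches the relative residual $\tau$ within $1+k\lceil\log_2(6a/(|\sigma-1|\tau))\rceil$ steps.*

*(b) For (1.1) with either right preconditioner (5.2), and for (5.3), the relative residual of GMRES exceeds $1/10$ at all steps $m\le m_*$.*

*Proof.* Write vectors with one additional leading coordinate as $(\alpha;z)$. Put

$$b_1=(1;h),\qquad u=(1;-h),\qquad x=(1;0),\qquad z_0=\nu C_0^{-1}v,$$

$$B_*=\begin{bmatrix}0&h^TB_0\\0&B_0\end{bmatrix},\quad P=\begin{bmatrix}1&0\\z_0&I\end{bmatrix},\quad A=(b_1u^T+2B_*)P,\quad M=(b_1u^T+B_*)P.$$

For $\sigma=1+t$ we have

$$B_\sigma:=(A-\sigma M)P^{-1}=(1-t)B_*-tb_1u^T.$$

Since $u^TB_*=0$ and $u^Tb_1=-1$, it follows that $u^TB_\sigma=tu^T$. On the invariant subspace $u^\perp=\{(h^Tz;z)\}$, the matrix $B_\sigma$ acts on $z$ as $(1-t)B_0$. Hence $\det B_\sigma=t\det((1-t)B_0)$. This gives the eigenvalues of the pencil and shows that $A$ and $M$ are nonsingular. An eigenvector for $1$ is $(1;-z_0)$.

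*Part (a).* The matrix $I-B_\sigma/t$ maps into $u^\perp$ and has norm at most $3a/|t|$. Also $\|z\|\le\|(h^Tz;z)\|\le\sqrt3\|z\|$. By Lemma 5.2,

$$\big\|\big(I-(1-t)^{-k}B_\sigma^k\big)^j(I-B_\sigma/t)\big\|\le6a\,2^{-j}/|t|,$$

which proves (a).

*The Rayleigh quotient.* Put

$$c=B_*Px=\nu(-1/\sqrt2;Rv),\qquad \omega=u^TPx=1-h^Tz_0.$$

Then $Mx=\omega b_1+c$ and $Ax=Mx+c$. We have $|\omega-1|\le0.015$, $\|c\|=\sqrt{3/2}\,\nu$ and $1.7\le\|Mx\|\le1.76$. From now on let

$$t=\rho(x)-1=\frac{-\sqrt2\,\nu\bar\omega+3\nu^2/2}{\|Mx\|^2}.$$

Thus $\nu/3\le|t|\le\nu$. Moreover $r=\mathcal Q_1c$, so $\|r\|\le2\nu$.

*Part (b): the search spaces.* Let $Q=[-h,\ I]$, which has norm $\sqrt3$. It satisfies $Qb_1=0$, $Qc=\nu v$ and $QB_*=[0,\ C_0]$. For $y=(\alpha;z)$ this gives

$$Q(A-\rho M)y=(1-t)(\alpha\nu v+C_0z),\qquad u^T(A-\rho M)y=t(\alpha\omega-h^Tz).\tag{5.4}$$

For $j\ge1$ define

$$\mathcal K_j=\operatorname{span}\{v,\dots,C_0^{j-1}v\},\qquad \mathcal Y_j=\{(\alpha;z):z\in\mathcal K_j\},\qquad \mathcal S_j=\{\xi:Q\xi\in\mathcal K_j\}.$$

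The vectors $Ax$, $Mx$ and $r$ lie in $\mathcal S_1$, so $\mathcal Q_1\mathcal S_j\subset\mathcal S_j$. By (5.4), $(A-\rho M)\mathcal Y_j\subset\mathcal S_{j+1}$.

Both preconditioners (5.2) satisfy $\mathbb P(\alpha;z)=\alpha w+(0;z)$. They are nonsingular because the first entry of $w$ is nonzero. If $\mathbb P(\alpha;z)=\xi$, then $z=Q\xi-\alpha Qw$. Hence $\mathbb P^{-1}\mathcal S_j\subset\mathcal Y_j$.

Similarly $\mathcal Q_2P^{-1}\xi$ has the form $(0;z)$, and multiplying by $P$ shows that $(0;z)=\xi-\alpha Mx$ for some $\alpha$. Hence $\mathcal Q_2P^{-1}\mathcal S_j\subset\mathcal Y_j$.

By induction, the residual of each of the three methods after $m$ steps is, up to sign,

$$\xi=(A-\rho M)y-\beta Mx,\qquad y=(\alpha;z)\in\mathcal Y_m.$$

Here $\beta=1$ for RQI and $\alpha=1$ for JD.

*Part (b): the residuals.* Put $\gamma=(1-t)\alpha-\beta$. By (5.4),

$$Q\xi=\nu\gamma v+(1-t)C_0z=q(C_0)v,$$

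where $\deg q\le m\le m_*$ and $q(0)=\nu\gamma$. Lemma 5.2 gives $\nu|\gamma|\le3\|\xi\|$, and the same identity then gives $\|z\|\le5a\|\xi\|$.

The second formula in (5.4) and $u^TMx=-\omega$ yield

$$(1-t)u^T\xi=\omega(t\gamma+\beta)-t(1-t)h^Tz.$$

Consequently

$$|\beta|\le\nu|\gamma|+1.02\big(\sqrt3+5\sqrt2\,a\nu\big)\|\xi\|\le5\|\xi\|,\qquad \nu|\alpha|\le\frac{\nu(|\gamma|+|\beta|)}{|1-t|}\le4\|\xi\|.$$

For RQI we obtain $\|\xi\|\ge1/5>\|Mx\|/10$. For JD we obtain $\|\xi\|\ge\nu/4>\|r\|/10$. $\square$

For $\nu=1/(100a)$ and inner tolerance $1/10$, untuned RQI needs at most $6k\log_2a$ inner iterations at this outer step. Tuned RQI and simplified JD need more than $\frac1{12}k^2\log_2a$. The proof uses only the search spaces, so the lower bound also holds for FOM.

**REMARK 5.4 (Sharpness).** Let $\nu\to0$. Then $\mathbb B$ tends to a matrix with kernel spanned by $b_1$, which acts on $u^\perp$ as $B_0R=RC_0R$. Hence $\limsup\kappa(C)\le3a^2$.

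Applying $u^T\mathbb B=tu^TP\mathbb P^{-1}$ to the eigenvector for $\mu_1$ gives $\mu_1/t\to-1$. Since $\mathbb Bw=r$ and $\|w-Mx\|\le2\nu$, we also have $\Gamma=O(a)$. Finally, $2k$ untuned steps halve every residual in $u^\perp$. Thus (5.1) is $O(k^2\log a)$ for $\tau=1/10$, and Theorem 5.3(b) shows that this order is attained.

This does not contradict [7, Theorem 3.5]. The tuned count stays bounded as $\nu\to0$, but it exceeds the untuned count unless $\nu$ is exponentially small in $k$.

## 6. Conclusions and open questions

With high probability, one sufficiently accurate GMRES solve with a random right hand side bounds ideal GMRES for the same matrix and for all its nonsingular low rank modifications. For bounded rank, the bound is quadratic in the observed iteration count and logarithmic in the condition number. For small tolerances its order cannot be improved. The same quadratic loss can occur when a preconditioner is tuned, or projected as in JD.

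We have not shown that Theorem 3.3(b) is sharp when $C=B$. Lemma 5.2 shows that its order is attained for $\theta=1/2$ after a rank one change, and Theorem 4.2 concerns random right hand sides. We leave open whether the factor $\log(2\kappa)$, or the exponent two, can be reduced when worst-case and ideal GMRES are compared for one matrix. Our examples are highly nonnormal, and we make no claim about their behaviour in floating point arithmetic.
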